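# Forward differences suffice: M-stationarity guarantees for an unperturbed implicit zeroth-order method for stochastic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit zeroth-order methods for stochastic mathematical programs with equilibrium constraints (SMPECs) have so far been analyzed, in nonconvex regimes, through Clarke stationarity. This is a weak notion for MPECs, since it admits points near which the objective can always be decreased at a fixed rate. Cui, Shanbhag, and Yousefian proposed a single-sample scheme for convex implicit problems and a variance-reduced scheme for nonconvex ones. We ask what the *convex* scheme does on a *nonconvex* problem, and find that it reaches a stronger kind of stationary point. **(I) Guarantees.** Let the stepsize be a fixed multiple, less than $2/(nL_0)$, of the smoothing radius. Then the iterates concentrate almost surely on the limiting (M-) stationary set, and under a Sard condition every cluster point is M-stationary. No noise is injected, no constraint qualification is imposed, and the lower level may be solved inexactly. Only the infinitesimal models of the problem need to be tame. This covers single-stage SMPECs with arbitrary $C^1$ expected data over semialgebraic sets. **(II) Counterexamples.** On a two-dimensional affine MPEC the guarantee is lost if the radius decays at a slower polynomial rate than the stepsize, if the batch size grows polynomially, or if central differences replace forward differences.

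## 1 Introduction

This paper concerns stochastic versions of the problem

$$\min_{x\in\mathcal X,\;y}\ \bar f(x,y)\quad\text{subject to}\quad y\in \mathrm{SOL}(\mathcal Y,F(x,\bullet)).\tag{MPEC}$$

Here $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex. The constraint requires that $y\in\mathcal Y$ and that $(y'-y)^TF(x,y)\ge0$ for all $y'\in\mathcal Y$. When $F(x,\bullet)$ is strongly monotone, $y$ can be eliminated. The resulting implicit function typically has downward kinks, so the usual stationarity concepts differ. In increasing order of strength they are Clarke (C-), Mordukhovich (M-), and Bouligand (B-) stationarity [19, 24].

### 1.1 Problems of interest

We consider the two models of Cui, Shanbhag, and Yousefian [3]. Both take the form

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f^{\bf imp}(x,\omega)].\tag{1}$$

(i) **Single-stage SMPECs.** Here $\tilde f^{\bf imp}(x,\omega)=\tilde f(x,y(x),\omega)$, where $y(x)$ solves the variational inequality with the map $F(x,\bullet)=\mathbb E[G(x,\bullet,\omega)]$.

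(ii) **Two-stage SMPECs.** Here $\tilde f^{\bf imp}(x,\omega)=\tilde f(x,y(x,\omega),\omega)$, where $y(x,\omega)$ solves the variational inequality with the map $G(x,\bullet,\omega)$.

The method of [3], called ZSOL, takes projected steps along forward differences in random directions. For convex $f$ it uses one sample per iteration, stepsizes $\gamma_k=\gamma_0(k+1)^{-a}$, and smoothing radii $\eta_k=\eta_0(k+1)^{-b}$, with complexity bounds stated for $a=b=\frac12$. For nonconvex $f$ it freezes the radius and lets the batch size grow. Our question is: *where do the iterates of the first scheme go when $f$ is not convex?*

### 1.2 Gaps and contributions

(a) *Clarke-type guarantees for zeroth-order schemes.* The nonconvex results of [3] and its successors [8, 10, 20] concern Goldstein-type enlargements of the Clarke subdifferential. Known results with a vanishing radius give Clarke stationarity [25]. A stronger conclusion cannot follow from stationarity for the smoothed problem alone. As Section 4 shows, smoothing can turn a point that is not M-stationary into a strict local minimizer at every radius.

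(b) *Reliance on regularity, added noise, or added steps.* The stochastic subgradient method finds Clarke stationary points of tame functions [5], and local minimizers of generic Clarke regular ones [4]. For irregular functions, Schechtman [22] proposed adding Gaussian perturbations, and Li and Hu [16] prove an avoidance result for such noise. With bounded noise the method can fail [15, 16]. In the example of [15] it converges to a point that is not M-stationary. B-stationarity can be reached by algorithms designed for the purpose, using a greedy random step [11] or randomized branch selection [12].

(c) *Reliance on tame objectives.* The analyses in [4, 22] assume that the objective is definable in an o-minimal structure. An expectation generally lacks this property, even when its integrand is piecewise affine.

**Table 1.** ZSOL on nonconvex problems, with $0<b\le a\le1$ and $\gamma_0/\eta_0<2/(nL_0)$.

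| Differences | Exponents | Batch size | Outcome |
|---|---|---|---|
| forward | $a=b$ | fixed | M-stationarity (Theorem 2) |
| forward | $a>b$ | any | can fail (Theorem 3) |
| forward | $a=b$ | polynomially growing | can fail (Theorem 3) |
| central | $a=b$ | any | can fail (Theorem 3) |

**Contributions.**

**(1) A descent inequality.** Over a block of iterations whose length does not depend on the radius, $f$ itself decreases at the rate given by the smallest nearby Fréchet subgradient (Theorem 1). No convex hull of subgradients appears.

**(2) Almost sure guarantees.** For $a=b$, the inexact scheme concentrates on the M-stationary set (Theorem 2). For almost every linear perturbation of a definable problem, it converges to a B-stationary point (Corollary 2). To our knowledge, these are the first such results for a stochastic approximation scheme with no added noise and no regularity assumption on the objective.

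**(3) Weaker tameness.** We require definability only of the limits of rescalings of the problem. This allows arbitrary $C^1$ expected data in the single-stage model. It also allows arbitrarily distributed shocks in two-stage models with an affine lower level (Proposition 1).

**(4) Counterexamples.** Three common modifications each destroy the guarantee (Theorem 3).

The mechanism is geometric. A forward difference that finds a lower value at its probe point moves toward that point. If $\gamma<2\eta/(nL_0)$, the move is shorter than $2\eta$, so it ends strictly closer to the probe. This property takes the place of noise with full support, even though the steps are bounded and their variance may vanish.

To exploit it, we follow the objective as seen from the current iterate. This is the "environment viewed from the particle" of the theory of random walks [14]. Occupation measures were used for the subgradient method in [2].

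**Notation.** $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere of $\mathbb R^n$. For a closed convex set $C$, we write $\Pi_C$, $d_C$, and $\iota_C$ for its projection, distance function, and indicator function. We put $\mathcal X_{\eta_0}\triangleq\mathcal X+\eta_0\mathbb B$ and $f^*\triangleq\min_{\mathcal X}f$.

## 2 Preliminaries

Section 2.1 states the assumptions and Section 2.2 the stationarity concepts. Section 2.3 collects the geometric facts used later.

### 2.1 Problem definition

**Assumption 1 (Properties of the data).**

(a) $\mathcal X$ is nonempty, compact, and convex, and $\mathcal Y$ is nonempty, closed, and convex.

(b) The lower-level map is $\mu_F$-strongly monotone and $L_F$-Lipschitz on $\mathcal Y$, uniformly in $x\in\mathcal X_{\eta_0}$ and $\omega$.

(c) The expectation in (1) is finite. For every $\omega$, the function $\tilde f^{\bf imp}(\bullet,\omega)$ is $L_0$-Lipschitz on $\mathcal X_{\eta_0}$, and $\tilde f(x,\bullet,\omega)$ is $\tilde L_0$-Lipschitz on $\mathcal Y$ for each $x\in\mathcal X_{\eta_0}$.

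Unlike [3], we take the Lipschitz constants to be uniform in $\omega$. We extend $f$ to an $L_0$-Lipschitz function on $\mathbb R^n$ by composing it with $\Pi_{\mathcal X_{\eta_0}}$.

Fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic." We freely use the monotonicity theorem, definable choice, $C^1$ cell decomposition, and dimension theory [6]. We also need the following fact.

**Lemma 1 (Limits of definable families).** A locally uniform limit of continuous maps belonging to one definable family is definable.

*Proof.* Every Hausdorff limit of members of a definable family of compact subsets of a ball is definable [17, 18]. Apply this to the closures of the images of the graphs under $w\mapsto w/\sqrt{1+\|w\|^2}$. A subsequence converges, and the part of its limit in the open unit ball is the image of the limiting graph. ∎

**Definition 1 (Pairs).** A *pair* $P=(h,C)$ consists of an $L_0$-Lipschitz function $h:\mathbb R^n\to\mathbb R$ with $h(0)=0$ and a closed convex set $C\ni0$. For $u\in C$, $x\in\mathcal X$, and $\eta>0$, put

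$$\tau_uP\triangleq\big(h(u+\bullet)-h(u),\ C-u\big),\qquad P_{x,\eta}\triangleq\Big(\frac{f(x+\eta\,\bullet)-f(x)}{\eta},\ \frac{\mathcal X-x}{\eta}\Big).$$

The set $\mathcal P$ of pairs carries the metric

$$D(P,P')\triangleq\sup_w\frac{|h(w)-h'(w)|+|d_C(w)-d_{C'}(w)|}{1+\|w\|^2}.$$

A *tangent pair* is a limit of pairs $P_{x_j,\eta_j}$ with $x_j\in\mathcal X$ and $\eta_j\to0$.

The metric $D$ describes locally uniform convergence of $h$ and $d_C$. By the Arzelà–Ascoli theorem and [21, Ch. 4], $\mathcal P$ is compact. The maps $(P,w)\mapsto\Pi_C(w)$ and $(P,u)\mapsto\tau_uP$ are continuous.

**Assumption 2 (Tame tangents).** Every tangent pair is definable.

**Proposition 1.** Let Assumption 1 hold and let $\mathcal X$ be definable. Then Assumption 2 holds in each of the following cases.

(i) $f$ is definable.

(ii) The model is single-stage, $\mathcal Y$ is definable, and $\bar f\triangleq\mathbb E[\tilde f(\bullet,\bullet,\omega)]$ and $F$ are $C^1$. The same holds for two-stage models with finitely many scenarios and $C^1$ data.

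(iii) The model is two-stage, $\mathcal Y$ is polyhedral, and $G(x,y,\omega)=Ax+My+\xi(\omega)$, where $M$ is positive definite and $\xi$ has any distribution. Moreover, $\tilde f(\bullet,\bullet,\omega)$ is $C^1$, with gradient bounded on $\mathcal X\times\mathcal Y$ uniformly in $\omega$.

*Proof.* Let $P_{x_j,\eta_j}\to(h,C)$ with $\eta_j\to0$. We may assume that $x_j\to\bar x$. Lemma 1 shows that $C$ is definable, and it also settles (i).

(ii) Put $\alpha=\mu_F/L_F^2$ and $w(x)=y(x)-\alpha F(x,y(x))$, so that $y(x)=\Pi_{\mathcal Y}(w(x))$. By strong monotonicity, $y$ is Lipschitz near $\bar x$. Along a subsequence, locally uniformly,

$$\frac{y(x_j+\eta_j\bullet)-y(x_j)}{\eta_j}\to\hat y,\qquad \frac{\Pi_{\mathcal Y}(w(x_j)+\eta_j\bullet)-\Pi_{\mathcal Y}(w(x_j))}{\eta_j}\to\hat\Pi .$$

The map $\hat\Pi$ is nonexpansive, and it is definable by Lemma 1. It takes values in the subspace $E$ parallel to the affine hull of $\mathcal Y$. With $J_x,J_y$ the partial Jacobians of $F$ at $(\bar x,y(\bar x))$, we obtain

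$$\hat y(u)=\hat\Pi\big((I-\alpha J_y)\hat y(u)-\alpha J_xu\big).$$

For $d\in E$ we have $\|(I-\alpha J_y)d\|^2\le(1-\mu_F^2/L_F^2)\|d\|^2$. Hence this equation determines $\hat y(u)$ uniquely, and $\hat y$ is definable. So is $h(u)=\nabla_x\bar f^Tu+\nabla_y\bar f^T\hat y(u)$. For finitely many scenarios, add the resulting functions with their weights.

(iii) We have $y(x,\omega)=S(Ax+\xi(\omega))$ for a piecewise affine map $S$ [9, Ch. 4]. Near the origin, each map $S(w+\bullet)-S(w)$ agrees with one of finitely many positively homogeneous piecewise linear maps $S_i$. Let $i(\omega)$ be the index for $w=A\bar x+\xi(\omega)$, and put $p_j=(x_j-\bar x)/\eta_j$. For fixed $u$ and $\omega$ and all large $j$,

$$\frac{y(x_j+\eta_ju,\omega)-y(x_j,\omega)}{\eta_j}=S_{i(\omega)}(Ap_j+Au)-S_{i(\omega)}(Ap_j).$$

Along a subsequence, these finitely many maps of $u$ converge to definable maps $\hat y_i$. By dominated convergence,

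$$h(u)=\mathbb E[\nabla_x\tilde f]^Tu+\sum_i\mathbb E[\mathbf 1_{\{i(\omega)=i\}}\nabla_y\tilde f]^T\hat y_i(u),$$

with gradients evaluated at $(\bar x,y(\bar x,\omega),\omega)$. This function is definable. ∎

### 2.2 Stationarity conditions

The Fréchet subdifferential $\hat\partial\phi(x)$ consists of the vectors $g$ with $\phi(z)\ge\phi(x)+g^T(z-x)+o(\|z-x\|)$. It is empty where $\phi$ is infinite. From now on, $\phi\triangleq f+\iota_{\mathcal X}$.

**Definition 2.** A point $x\in\mathcal X$ is *B-stationary* if $0\in\hat\partial\phi(x)$. It is *M-stationary* if there are $z_j\to x$ and $g_j\in\hat\partial\phi(z_j)$ with $g_j\to0$. The compact set of M-stationary points is denoted by $\mathcal X_M$. For $r,R>0$, the residuals of a point and of a pair are

$$\sigma_r(x)\triangleq\inf\{\|g\|:g\in\hat\partial\phi(z),\ \|z-x\|<r\},$$

$$s_R(P)\triangleq\inf\{\|g\|:g\in\hat\partial(h+\iota_C)(z),\ \|z\|<R\}.$$

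Thus $\sigma_{R\eta}(x)=s_R(P_{x,\eta})$. M-stationarity means that zero is a limiting subgradient of $\phi$. The multiplier conditions of the same name are derived from this inclusion by coderivative calculus [19].

**Lemma 2 (Properties of the residuals).**

(i) $s_R$ is upper semicontinuous on $\mathcal P$ and bounded by $L_0$.

(ii) If $\mathcal Z\subseteq\mathcal X\setminus\mathcal X_M$ is compact, then $\inf_{\mathcal Z}\sigma_r>0$ for some $r>0$.

*Proof.* (i) Let $z$ minimize $h+\|\bullet\|^2/(2t)$ over $C$. Then $g=-z/t$ is a Fréchet subgradient at $z$. Testing it in the feasible direction $-z$ gives $\|g\|\le L_0$, and hence $\|z\|<R$ for small $t$. This proves the bound.

Next let $g\in\hat\partial(h+\iota_C)(z)$ with $\|z\|<R$. By [21, Prop. 8.5], there is a $C^1$ function $\chi$ with $\nabla\chi(z)=g$ such that $z$ is a strict local minimizer of $h-\chi$ on $C$. If $(h_j,C_j)\to(h,C)$, then $h_j-\chi$ has local minimizers $z_j\to z$ on $C_j$. The vectors $\nabla\chi(z_j)\to g$ are Fréchet subgradients of $h_j+\iota_{C_j}$ at $z_j$.

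(ii) Otherwise there are $x_j\in\mathcal Z$ with $\sigma_{1/j}(x_j)<1/j$. Their cluster points lie in $\mathcal Z\cap\mathcal X_M$, which is empty. ∎

### 2.3 Properties of definable pairs

Let $P=(h,C)$ be definable. The set $V_P\triangleq\{u\in C:\tau_uP=P\}$ is a definable subgroup of $\mathbb R^n$, and hence a linear subspace. The function $h$ is linear on $V_P$. Let $\ell_P\in V_P$ be its gradient there, and let $Q_P$ be the orthogonal projection onto $V_P^\perp$. Dropping subscripts, we have

$$h(u)=h(Qu)+\ell^Tu,\qquad \Pi_C(u)=\Pi_C(Qu)+(I-Q)u,\qquad \Pi_C(Qu)\in V^\perp.\tag{2}$$

**Lemma 3 (Rigidity).** Let $P$ be definable. If $u_j\in C$ and $\tau_{u_j}P\to P$, then $Qu_j\to0$.

*Proof.* We may assume that $u_j\in V^\perp$. Every cluster point of $\{u_j\}$ lies in $V\cap V^\perp=\{0\}$, so it suffices to show that the sequence is bounded.

Suppose it is not. Choose definably a minimizer $u(r)$ of $D(\tau_uP,P)$ over $\{u\in C\cap V^\perp:\|u\|=r\}$. By the monotonicity theorem, $u(r)$ is continuous for large $r$, and $\tau_{u(r)}P\to P$ as $r\to\infty$. For large $j$, pick $r_j>j$ such that $w_j=u(r_j)-u(j)$ has norm one. Let $w$ be a cluster point of $\{w_j\}$. Passing to the limit in $\tau_{w_j}\tau_{u(j)}P=\tau_{u(r_j)}P$ gives $w\in V$. But $w$ is a unit vector of $V^\perp$. ∎

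For a definable Lipschitz function $\psi$, put $\psi_\infty(w)\triangleq\lim_{r\to\infty}\psi(rw)/r$. The limit exists by the monotonicity theorem, and the convergence is locally uniform. The next lemma is proved in the Appendix.

**Lemma 4 (Behavior at infinity).** For each definable pair $P$ there is a finite set $\Theta_P\subset\mathbb R$ with the following property. Suppose that $p_j\in C\cap V^\perp$, $\|p_j\|\to\infty$, $p_j/\|p_j\|\to e$, and $\tau_{p_j}P\to P'$. Then $P'$ is definable, and

$$\ell_{P'}=\ell_P+h_\infty(e)\,e+w_{P'},\qquad w_{P'}\perp V,\quad w_{P'}\perp e .$$

Moreover, $w_{P'}\ne0$ unless $h_\infty(e)\in\Theta_P$.

## 3 Zeroth-order methods for nonconvex SMPECs

Section 3.1 states the scheme and isolates two properties of its steps. Section 3.2 studies the rescaled iterates. Sections 3.3 and 3.4 treat the exact and inexact schemes.

### 3.1 An implicit zeroth-order scheme

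**Algorithm 1 (ZSOL).** Given $x_0\in\mathcal X$, do the following for $k=0,1,\dots$

1. For $i=1,\dots,N$, draw $v_{i,k}$ uniformly from $\mathbb S$ and draw a replicate $\omega_{i,k}$, all independently of each other and of the past.
2. Compute approximate lower-level solutions $y_{i,k}\in\mathcal Y$ at $x_k$ and $y^+_{i,k}\in\mathcal Y$ at $x_k+\eta_kv_{i,k}$, each with mean squared error at most $\tilde\epsilon_k$. In the two-stage model, use the scenario $\omega_{i,k}$.
3. Set
$$g_k=\frac{n}{N\eta_k}\sum_{i=1}^N\big[\tilde f(x_k+\eta_kv_{i,k},y^+_{i,k},\omega_{i,k})-\tilde f(x_k,y_{i,k},\omega_{i,k})\big]v_{i,k}.$$
4. Set $x_{k+1}=\Pi_{\mathcal X}[x_k-\gamma_kg_k]$.

For $N=1$, these are the unaveraged iterates of [3, Algorithms 1 and 5]. The scheme is *exact* if $\tilde\epsilon_k=0$. Throughout this section $N$ is fixed, and

$$\gamma_k=\rho\,\eta_k,\qquad \lambda\triangleq n\rho,\qquad 0<\lambda L_0<2.\tag{3}$$

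For $\kappa\in[0,L_0]$, put $\beta(\kappa)=\min\{\lambda\kappa/4,\ 2-\lambda L_0\}$ and

$$q(\kappa)\triangleq\frac{\beta(\kappa)}2\left(\frac{\kappa}{4L_0}\,\mathbb P\Big(\|v-e\|\le\frac{\beta(\kappa)}4\Big)\right)^N,$$

where $v$ is uniform on $\mathbb S$ and $e\in\mathbb S$ is arbitrary. Put $q(\kappa)=0$ for $\kappa<0$. The function $q$ is continuous, and it is positive for $\kappa>0$.

**Definition 3 (Walks).** A probability measure $\nu$ on $2\mathbb B$ is *admissible* for $P=(h,C)$ if

$$\int\zeta\,d\nu=-\lambda\,\mathbb E[h(v)v],\tag{4}$$

$$\int(1-\|\zeta-e\|)_+\,d\nu\ \ge\ q(-h(e))\qquad\text{for all }e\in\mathbb S.\tag{5}$$

A *walk* on $P$ is a Markov chain $u_{k+1}=\Pi_C(u_k+\zeta_k)$ with deterministic $u_0\in C$. Here $\zeta_k$ is drawn from $\nu_{u_k}$, where $u\mapsto\nu_u$ is a measurable kernel and each $\nu_u$ is admissible for $\tau_uP$. A walk on a definable pair is *recurrent* if $\liminf_{k\to\infty}\|Qu_k\|=0$ almost surely.

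**Lemma 5 (Properties of the forward-difference step).** Let $(v_i,\Delta_i)$, $i=1,\dots,N$, be iid, with $v_i$ uniform on $\mathbb S$, $|\Delta_i|\le L_0$, and $\mathbb E[\Delta_i\mid v_i]=h(v_i)$. Then the law of $\zeta=-\frac\lambda N\sum_i\Delta_iv_i$ is admissible for $(h,C)$.

*Proof.* The bound $\|\zeta\|\le2$ and (4) are immediate. For (5), suppose that $\kappa=-h(e)>0$ and write $\beta=\beta(\kappa)$.

If $\|v_i-e\|\le\beta/4$, then $h(v_i)\le-\kappa/2$. Since $\Delta_i\ge-L_0$, it follows that $\mathbb P(\Delta_i\le-\kappa/4\mid v_i)\ge\kappa/(4L_0)$. When both events occur, $t_i=-\lambda\Delta_i$ lies in $[\beta,2-\beta]$, so

$$\|t_iv_i-e\|\le t_i\|v_i-e\|+|t_i-1|\le1-\beta/2 .$$

If this holds for every $i$, then $\|\zeta-e\|\le1-\beta/2$ by convexity. This gives (5). ∎

In particular, for the exact scheme with a constant radius $\eta\le\eta_0$, the sequence $u_k=(x_k-x_0)/\eta$ is a walk on $P_{x_0,\eta}$. It satisfies $\tau_{u_k}P_{x_0,\eta}=P_{x_k,\eta}$.

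### 3.2 The rescaled iterates

We first compute the long-run drift of walks.

**Lemma 6 (Averaging).** Let $\{u^j_k\}_{k\ge0}$ be walks on pairs $P^j=(h^j,C^j)$, and let $T_j\to\infty$. Let $I_j$ be an independent index, uniform on $\{0,\dots,T_j-1\}$, and let $\mu_j$ be the law of $\tau_{u^j_{I_j}}P^j$. Suppose that $\mu_j\to\mu$ weakly and that every pair in the support of $\mu$ is definable. Then $\mu$-almost every pair carries a recurrent walk, and

$$\frac{\mathbb E[u^j_{T_j}]-u^j_0}{T_j}\to-\rho\int\ell_P\,d\mu,\qquad \frac{\mathbb E[h^j(u^j_{T_j})]-h^j(u^j_0)}{T_j}\to-\rho\int\|\ell_P\|^2d\mu.\tag{6}$$

*Proof.* *Step 1: a stationary chain.* Let $\hat\mu_j$ be the law of $(\tau_{u^j_{I_j}}P^j,\zeta^j_{I_j})$ on the compact space $\mathcal P\times2\mathbb B$. It suffices to treat subsequences along which $\hat\mu_j$ converges to some $\hat\mu$. By telescoping, the left sides of (6) then converge to

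$$\int\Pi_C(\zeta)\,d\hat\mu\qquad\text{and}\qquad\int h(\Pi_C(\zeta))\,d\hat\mu.\tag{7}$$

The map $\Phi(P,\zeta)=\tau_{\Pi_C(\zeta)}P$ is continuous. It sends $\hat\mu_j$ to a measure within $1/T_j$ of $\mu_j$ in total variation. Hence it sends $\hat\mu$ to $\mu$.

Disintegrate $\hat\mu$ as $\mu(dP)\,\nu_P(d\zeta)$. Multiply (4) and (5) by a nonnegative continuous function of $P$, integrate, and let $j\to\infty$. Using a countable dense set of vectors $e$, we find that $\nu_P$ is admissible for $\mu$-almost every $P$. On the exceptional set, replace $\nu_P$ by the law in Lemma 5 with $\Delta_i=h(v_i)$.

Now draw $P_0=(h,C)$ from $\mu$, draw $\zeta_k$ from $\nu_{P_k}$, and set $P_{k+1}=\Phi(P_k,\zeta_k)$. The sequence $(P_k,\zeta_k)$ is stationary. We have $P_k=\tau_{u_k}P_0$, where $u_0=0$ and $u_{k+1}=\Pi_C(u_k+\zeta_k)$. Conditionally on $P_0$, the sequence $\{u_k\}$ is a walk on $P_0$.

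*Step 2: recurrence.* By the Poincaré recurrence theorem, almost surely $P_k\to P_0$ along a subsequence. By Lemma 3, $Qu_k\to0$ along this subsequence, where $Q=Q_{P_0}$. This proves the first claim.

*Step 3: the drift.* Write $\ell=\ell_{P_0}$. By (2), $h(u+v)=h(u+Qv)+\ell^Tv$. The law of $v$ is invariant under reflection in $V^\perp$, so

$$(I-Q)\,\mathbb E[h(u+v)v]=\ell/n.$$

By (2) and (4), $(I-Q)u_k+k\rho\ell$ is therefore a martingale with bounded increments. Thus $(I-Q)u_k/k\to-\rho\ell$ almost surely.

By Birkhoff's theorem, $u_k/k$ and $h(u_k)/k$ converge almost surely, and the expectations of their limits are the integrals (7). Evaluating the limits along the subsequence of Step 2 identifies them as $-\rho\ell$ and $-\rho\|\ell\|^2$. This also shows that $P\mapsto\ell_P$ is $\mu$-measurable. ∎

It remains to relate $\ell_P$ to Fréchet subgradients. We first show that a walk which has descended far enough may never return.

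**Lemma 7 (Escape).** Let $P$ be definable, let $\theta>0$ satisfy $-\theta\notin\Theta_P$, and put $W(u)\triangleq h(Qu)+\theta\|Qu\|$. Fix the kernel of a walk on $P$. There is $M>0$ such that, from every $u_0\in C$ with $W(u_0)\le-M$, the event $\{W(u_k)\le-1\text{ for all }k\}$ has positive probability.

*Proof.* We claim that for some integer $T\ge1$,

$$\mathbb E[W(u_T)]\le W(u_0)-1\qquad\text{whenever }W(u_0)\le-T^2.\tag{8}$$

Suppose not, and let $u^j_0$ violate (8) with $T=j$. Then $\|Qu_0^j\|\ge j^2/L_0$. Pass to a subsequence along which $Qu^j_0/\|Qu^j_0\|\to e$ and the measures $\mu_j$ of Lemma 6, with $T_j=j$, converge to some $\mu$. Since $W(u_0^j)\le0$, we have $\alpha\triangleq h_\infty(e)\le-\theta$.

The first $j$ steps stay within distance $2j$ of $u_0^j$. Hence every pair $P'$ in the support of $\mu$ is a limit of the kind described in Lemma 4, with this vector $e$. For the same reason, uniformly over sample paths,

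$$\|Qu^j_j\|-\|Qu^j_0\|=e^T(u^j_j-u^j_0)+o(j).$$

Since $W(u)=h(u)-\ell_P^Tu+\theta\|Qu\|$, Lemmas 6 and 4 give

$$\begin{aligned}\frac{\mathbb E[W(u^j_j)]-W(u^j_0)}{j}\ &\to\ -\rho\int\big(\|\ell_{P'}\|^2-\ell_P^T\ell_{P'}+\theta e^T\ell_{P'}\big)\,\mu(dP')\\&=-\rho\int\big(\|w_{P'}\|^2+\alpha(\alpha+\theta)\big)\,\mu(dP').\end{aligned}$$

If $\alpha<-\theta$, then $\alpha(\alpha+\theta)>0$. If $\alpha=-\theta$, then $w_{P'}\neq0$. In both cases the limit is negative. But the left side exceeds $-1/j$. This contradiction proves (8).

In at most $T$ steps, $W$ changes by at most $B=2(L_0+\theta)T$. Suppose that $W(u_0)\le-T^2-B-t$ with $t>0$, and let $J$ be the first $i$ with $W(u_{iT})>-T^2-B$. By (8), the process $W(u_{iT})+i$, stopped at $J$, is a supermartingale. Its increments are bounded by $B+1$. Azuma's inequality yields

$$\mathbb P(J<\infty)\le\sum_{i\ge1}\exp\Big(-\frac{(t+i)^2}{2i(B+1)^2}\Big),$$

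which is less than one for large $t$. On $\{J=\infty\}$ we have $W(u_k)\le-T^2\le-1$ for all $k$. ∎

The next result is where forward differences enter, through (5).

**Proposition 2 (Recurrence produces Fréchet subgradients).** If a definable pair $P$ carries a recurrent walk, then $\ell_P$ lies in the closure of $\bigcup_{z\in C}\hat\partial(h+\iota_C)(z)$. In particular, $\lim_{R\to\infty}s_R(P)\le\|\ell_P\|$.

*Proof.* Let $\mathcal K\subseteq C\cap V^\perp$ be the closure of the union of the supports of the laws of $Qu_k$, $k\ge0$.

*Step 1: touching balls.* We show that for $z\in C\cap V^\perp$ and $p\in\mathcal K$,

$$\|z-p\|=\operatorname{dist}(z,\mathcal K)=1\quad\Longrightarrow\quad h(z)\ge h(p).\tag{9}$$

Put $e=z-p$. Almost surely $Qu_{k+1}\in\mathcal K$. By (2) and the nonexpansivity of $\Pi_C$,

$$1\le\|Qu_{k+1}-z\|\le\|Qu_k-p\|+\|\zeta_k-e\|.$$

Hence $(1-\|\zeta_k-e\|)_+\le\|Qu_k-p\|$. Conditioning on $u_k$ and using (5), we obtain

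$$q\big(h(Qu_k)-h(Qu_k+e)\big)\le\|Qu_k-p\|\qquad\text{almost surely.}$$

By continuity, this inequality holds with any point of $\mathcal K$ in place of $Qu_k$. At the point $p$ it reads $q(h(p)-h(z))\le0$, which is (9).

*Step 2: a penalized problem.* Fix $\theta>0$ with $-\theta\notin\Theta_P$, and let $W$ and $M$ be as in Lemma 7. Recurrence implies that $\limsup_kW(u_k)\ge0$ almost surely. By Lemma 7 and the Markov property, $W\ge-M$ on $\mathcal K$. Consequently

$$\Psi(z)\triangleq h(z)+2\theta\sqrt{1+\|z\|^2}+3\theta\operatorname{dist}(z,\mathcal K)^2$$

is coercive on $\{z\in C\cap V^\perp:\operatorname{dist}(z,\mathcal K)\le1\}$. Let $z$ be a minimizer on this set, and let $p$ be a point of $\mathcal K$ nearest to $z$.

If $\|z-p\|=1$, then $\Psi(z)\le\Psi(p)$ gives $h(z)\le h(p)-\theta$, contrary to (9). So $\|z-p\|<1$, and $z$ is a local minimizer of $h+\chi$ on $C\cap V^\perp$, where

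$$\chi(w)=2\theta\sqrt{1+\|w\|^2}+3\theta\|w-p\|^2.$$

By (2), $z$ is a local minimizer of $u\mapsto h(u)-\ell_P^Tu+\chi(Qu)$ on $C$. Therefore

$$\ell_P-\nabla\chi(z)\in\hat\partial(h+\iota_C)(z),\qquad\|\nabla\chi(z)\|\le8\theta.$$

Since $\Theta_P$ is finite, $\theta$ can be taken arbitrarily small. ∎

### 3.3 An exact scheme with constant smoothing

**Theorem 1 (Descent inequality).** Let Assumptions 1–2 and (3) hold. For every $\epsilon>0$ there is an integer $T\ge1$ with the following property. For every $x_0\in\mathcal X$ and every constant radius $\eta\le\min\{\eta_0,1/T\}$, the exact scheme with $\gamma=\rho\eta$ satisfies

$$\mathbb E[f(x_T)]\le f(x_0)-\gamma T\big(\sigma_{3T\eta}(x_0)^2-\epsilon\big).\tag{10}$$

*Proof.* Suppose that for each $j$, inequality (10) with $T=j$ fails for some $x_0^j$ and some radius $\eta^j\le\min\{\eta_0,1/j\}$. Consider the corresponding walks on $P_{x^j_0,\eta^j}$. Pass to a subsequence along which the measures $\mu_j$ of Lemma 6 converge to some $\mu$. The support of $\mu$ consists of tangent pairs, so Lemma 6 applies. The failure of (10) then gives

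$$\int\|\ell_P\|^2d\mu+\epsilon\le\liminf_j\sigma_{3j\eta^j}(x_0^j)^2 .\tag{11}$$

Fix $R>0$. For $j\ge R$ and $k<j$ we have $\|x^j_k-x^j_0\|\le2j\eta^j$. Therefore

$$\sigma_{3j\eta^j}(x^j_0)\le\sigma_{R\eta^j}(x_k^j)=s_R(P_{x^j_k,\eta^j}).$$

By Lemma 2(i) and the portmanteau theorem, the right side of (11) is at most $\int s_R^2\,d\mu$. Now let $R\to\infty$. By Lemma 6, Proposition 2, and bounded convergence, the limit of this integral is at most $\int\|\ell_P\|^2d\mu$. This contradicts (11). ∎

**Corollary 1 (Rate statement).** In the setting of Theorem 1, let $\rho=1/(nL_0)$ and let $K$ be a positive multiple of $T$. Draw $I$ uniformly from $\{0,T,\dots,K-T\}$. Then

$$\mathbb E\big[\sigma_{3T\eta}(x_I)^2\big]\le\epsilon+\frac{nL_0\,(f(x_0)-f^*)}{\eta K}.$$

*Proof.* Apply (10) conditionally to each block and sum. ∎

**Remark 1.** For fixed $\epsilon$, taking $\eta=r/(3T)$ gives $\mathbb E[\sigma_r(x_I)^2]\le2\epsilon$ after $\mathcal O(1/r)$ iterations. The block length $T$ depends on $\epsilon$ and on the instance, and our proof does not bound it. A bound polynomial in $n$ should not be expected, given the exponential lower bounds of [13] for approaching nearly stationary points.

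### 3.4 An inexact scheme with iterative smoothing

**Theorem 2 (Almost sure M-stationarity).** Let Assumptions 1–2 and (3) hold. Suppose that $\eta_k=\eta_0(k+1)^{-a}$ with $a\in(0,1]$, and that $\sum_k\tilde\epsilon_k/\eta_k<\infty$. Then the following hold almost surely.

(a) For every open set $\mathcal U\supseteq\mathcal X_M$,
$$\lim_{K\to\infty}\frac{\sum_{k<K}\gamma_k\mathbf 1_{\{x_k\notin\mathcal U\}}}{\sum_{k<K}\gamma_k}=0 .$$

(b) If $f(\mathcal X_M)$ has empty interior, then $\{f(x_k)\}$ converges and every cluster point of $\{x_k\}$ is M-stationary.

*Proof.* Let $e_k$ be the norm of the error in $g_k$ caused by the inexact lower-level solutions. Then $\mathbb E[e_k^2]\le4n^2\tilde L_0^2\tilde\epsilon_k/\eta_k^2$. So, almost surely, $\sum_k\gamma_ke_k^2<\infty$ and $\|x_{k+1}-x_k\|\to0$.

Call $\sum_{l=k}^{k'-1}\gamma_l$ the *length* of the index interval $[k,k')$, and call the interval a *window* if its length is at most 2. By the Cauchy–Schwarz inequality, $\sum\gamma_le_l\to0$ uniformly over windows starting at $k\to\infty$. We claim that almost surely, for every $r>0$,

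$$\limsup_{k\to\infty}\ \max_{\text{windows }[k,k')}\Big[f(x_{k'})-f(x_k)+\sum_{l=k}^{k'-1}\gamma_l\,\sigma_r(x_l)^2\Big]\le0.\tag{12}$$

Fix $r,\epsilon>0$ and take $T$ from Theorem 1. For each multiple $k$ of $T$, let $x'_{k+T}$ be the result of $T$ exact steps from $x_k$, using the same samples and the frozen parameters $\eta_k,\gamma_k$. By (3), an exact step is 5-Lipschitz in the current point and 2-Lipschitz in the radius. Hence

$$\|x_{k+T}-x'_{k+T}\|\le5^T\sum_{l=k}^{k+T-1}\big(2(\eta_k-\eta_l)+\gamma_le_l\big).$$

Let $\mathcal F_k$ be the history before iteration $k$, and put $M_k=f(x'_{k+T})-\mathbb E[f(x'_{k+T})\mid\mathcal F_k]$. These are martingale differences with $|M_k|\le4L_0T\eta_k$.

For $k\le l<k+T$ we have $\eta_k-\eta_l=o(\eta_k)$, and $\sigma_r(x_l)\le\sigma_{3T\eta_k}(x_k)$ once $k$ is large. Theorem 1 therefore gives, for all large multiples $k$ of $T$,

$$f(x_{k+T})-f(x_k)+\sum_{l=k}^{k+T-1}\gamma_l\sigma_r(x_l)^2\le M_k+\sum_{l=k}^{k+T-1}\gamma_l\big(2\epsilon+5^TL_0e_l\big).$$

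Sum this over the complete blocks in a window starting at $k$. The incomplete blocks at the two ends contribute $o(1)$. The squared bounds on the martingale differences in the window add up to $\mathcal O(\eta_k)$. By the maximal form of Azuma's inequality, their partial sums exceed a given $\delta>0$ with probability at most $\exp(-c\delta^2/\eta_k)$, for some $c>0$. This is summable in $k$. By the Borel–Cantelli lemma, the left side of (12) is at most $4\epsilon$. Countably many choices of $\epsilon$ and $r$ now give (12).

(a) Discard finitely many indices and cut the rest into consecutive windows of length at least 1. Since $f$ is bounded on $\mathcal X$, summing (12) shows that the $\gamma$-weighted averages of $\sigma_r(x_k)^2$ tend to zero. Apply Lemma 2(ii) to $\mathcal X\setminus\mathcal U$.

(b) We use the standard upcrossing argument (cf. [5]). Suppose that $\liminf f(x_k)<\limsup f(x_k)$. Choose a nondegenerate interval $[c_1,c_2]$ strictly between these values and disjoint from the compact set $f(\mathcal X_M)$. By Lemma 2(ii), some $\sigma_r$ is bounded away from zero on $\mathcal X\cap f^{-1}([c_1,c_2])$.

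There are arbitrarily late index intervals during which $f(x_k)$ stays in $[c_1,c_2]$ and rises by at least $(c_2-c_1)/2$. Cut such an interval into windows, all but the last of length at least 1. By (12), $f$ decreases over each window but the last, and rises by at most $o(1)$ over the last. This is a contradiction, so $f(x_k)$ converges.

Finally, suppose that $\bar x\notin\mathcal X_M$ is a cluster point. Some $\sigma_r$ is bounded away from zero on a ball around $\bar x$. We have $\|x_{l+1}-x_l\|\le\gamma_l(nL_0+e_l)$. So the iterates remain in this ball throughout arbitrarily late windows whose lengths are bounded below. By (12), $f$ decreases by a fixed amount over each of them, contrary to its convergence. ∎

**Remark 2.** (i) If $f$ and $\mathcal X$ are definable, then $f(\mathcal X_M)$ is finite [1], so (b) applies.

(ii) Under their stated conditions, the lower-level solvers of [3, Algorithms 2 and 6] deliver $\tilde\epsilon_k=\mathcal O(\gamma_k^2\eta_k^2)$ with $\mathcal O(\ln k)$ projections. This meets our requirement when $a=b>\frac13$. Theorem 2 thus covers the convex scheme of [3] with $a=b=\frac12$, provided that $\gamma_0<2\eta_0/(nL_0)$.

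**Corollary 2 (Generic B-stationarity).** Let $f$ and $\mathcal X$ be definable. The following holds for almost every $c\in\mathbb R^n$. If the scheme is applied to $\tilde f+c^Tx$ and the conditions of Theorem 2 hold for this problem, then $\{x_k\}$ converges almost surely to a B-stationary point. If $f$ is piecewise affine and $\mathcal X$ is polyhedral, the limit is a local minimizer.

*Proof.* We use a dimension count as in [7]. Partition $\mathcal X$ into finitely many definable $C^1$ manifolds on which $f$ is $C^1$. Over a manifold of dimension $d$, each set $\hat\partial\phi(x)$ lies in an affine space of dimension $n-d$. So the graph $\mathcal G$ of $\hat\partial\phi$ has dimension at most $n$, and $\overline{\mathcal G}\setminus\mathcal G$ has dimension less than $n$.

For almost every $c$, the set $\{x:(x,-c)\in\overline{\mathcal G}\}$ is therefore finite and equal to $\{x:(x,-c)\in\mathcal G\}$. These are the M-stationary and B-stationary sets of the perturbed problem. Theorem 2(b) and $\|x_{k+1}-x_k\|\to0$ give convergence. In the piecewise affine case, B-stationary points are local minimizers. ∎

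## 4 Counterexamples for related schemes

Let $\mathcal X=[-1,1]^2$, $\mathcal Y=[0,4]^4$, and $\eta_0\le1$. Define

$$F(x,y)=y-Ax,\qquad\tilde f(x,y)=(3,3,-2,-2)\,(2y-Ax),$$

where $A$ has rows $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. Write $x=(s,t)$. On $\mathcal X_{\eta_0}$, the implicit function is

$$h(s,t)=3|s|+3|t|-2|s+t|-2|s-t|=\min\{3|t|-|s|,\ 3|s|-|t|\},$$

and $L_0=\sqrt{10}$.

The function $h$ is the minimum of the four convex functions $3|t|\pm s$ and $3|s|\pm t$. A Fréchet subgradient of $h+\iota_{\mathcal X}$ is a subgradient, relative to $\mathcal X$, of each active one. Its norm is therefore at least 1, except at the global minimizers $(\pm1,0)$ and $(0,\pm1)$. So these four points make up $\mathcal X_M$. The origin is Clarke stationary, since $h$ is even, but it is not M-stationary.

**Theorem 3 (Failure of three variants).** Consider the exact scheme on this problem, with batch sizes $N_k$ and

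$$\gamma_k=\gamma_0(k+1)^{-a},\qquad\eta_k=\eta_0(k+1)^{-b},\qquad 0<b\le a\le1,\qquad\gamma_0/\eta_0<1/\sqrt{10}.$$

(a) If $a=b$ and $N_k$ is constant, then from every $x_0\in\mathcal X$ the iterates converge almost surely to a global minimizer.

(b) In each of the following cases, $\mathbb P(x_k\to0)>0$ for all $x_0$ in a neighborhood of the origin:

- (b-1) $a>b$;
- (b-2) $N_k\ge(k+1)^c$ for some $c>0$;
- (b-3) $a=b$, $\gamma_0/\eta_0\le10^{-3}$, and each forward difference is replaced by $\frac12[h(x_k+\eta_kv)-h(x_k-\eta_kv)]$.

*Proof.* Part (a) follows from Theorem 2(b), since $\mathcal X_M$ is finite and the steps tend to zero.

(b) Let $h_1(u)=\mathbb E[h(u+U)]$, where $U$ is uniform on $\mathbb B$. The function $t\mapsto\mathbb E|t+U_1|$ is even and $C^2$, with second derivative $4/\pi$ at zero. Therefore

$$\nabla h_1(0)=0,\qquad\nabla^2h_1(0)=\kappa I,\qquad\kappa=\tfrac4\pi(3-2\sqrt2)>0.2 .$$

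Choose $r_0>0$ such that $\|\nabla h_1(u)-\kappa u\|\le\kappa\|u\|/2$ for $\|u\|\le r_0$. Put $u_k=x_k/\eta_k$ and $\rho_k=\gamma_k/\eta_k$.

By homogeneity and [3, Lemma 1(i)], both estimators have conditional mean $\nabla h_1(u_k)$. Since $0\in\mathcal X$,

$$\|u_{k+1}\|\le\frac{\eta_k}{\eta_{k+1}}\|z_k+\rho_kw_k\|,\qquad z_k=u_k-\rho_k\nabla h_1(u_k),\qquad\mathbb E[w_k\mid\mathcal F_k]=0 .$$

Suppose that $\|u_k\|\le r_0$. Then $\|z_k\|\le(1-\kappa\rho_k/2)\|u_k\|$.

In cases (b-1) and (b-2), the ratio $\beta_k=\rho_k/N_k$ decays polynomially. Choose an integer $p\geq 2$ with $\sum_k\beta_k^p<\infty$. Given $\mathcal F_k$, the vector $w_k$ is an average of $N_k$ independent, bounded, centered vectors. Taylor's formula and the Marcinkiewicz–Zygmund inequality give

$$\mathbb E\big[\|z_k+\rho_kw_k\|^{2p}\mid\mathcal F_k\big]\le\|z_k\|^{2p}+c_1\|z_k\|^{2p-2}\rho_k\beta_k+c_1(\rho_k\beta_k)^p,$$

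where $c_1$ depends only on $p$. By Young's inequality,

$$\mathbb E\big[\|z_k+\rho_kw_k\|^{2p}\mid\mathcal F_k\big]\le(1-\kappa\rho_k/4)\|u_k\|^{2p}+c_2\beta_k^p.\tag{13}$$

In case (b-3), evenness gives $|h(u+v)-h(u-v)|\le2L_0\|u\|$. Hence $\mathbb E[\|w_k\|^2\mid\mathcal F_k]\le40\|u_k\|^2$. Since $40\rho_k\le\kappa/4$, inequality (13) holds with $p=1$ and with $\beta_k$ replaced by zero.

In all three cases, $\eta_k/\eta_{k+1}=1+\mathcal O(1/k)$ and $k\rho_k\to\infty$. So for all large $k$,

$$\mathbb E[\|u_{k+1}\|^{2p}\mid\mathcal F_k]\le\|u_k\|^{2p}+2c_2\beta_k^p\qquad\text{on }\{\|u_k\|\le r_0\}.$$

For large $k_0$, the maximal inequality for nonnegative supermartingales, applied to the stopped process, yields

$$\mathbb P\Big(\sup_{k\ge k_0}\|u_k\|>r_0\ \Big|\ \mathcal F_{k_0}\Big)\le r_0^{-2p}\Big(\|u_{k_0}\|^{2p}+2c_2\sum_{k\ge k_0}\beta_k^p\Big).$$

Fix $k_0$ so that the right side is at most $\frac12$ whenever $\|u_{k_0}\|\le r_0/2$. If the supremum is at most $r_0$, then $x_k\to0$.

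Finally, $h$ vanishes at $v^*=(3,1)/\sqrt{10}$. If $x_0=0$ and all directions drawn before iteration $k_0$ equal $v^*$, then $u_{k_0}=0$. By continuity, the event $\|u_{k_0}\|\le r_0/2$ has positive probability for every $x_0$ near the origin. ∎

## 5 Concluding remarks

The fluctuations of a forward-difference estimator are usually treated as a cost to be reduced. For MPECs they also carry the iterates out of the spurious minima that smoothing creates. When the stepsize is proportional to the radius, this is enough for M-stationarity. Growing batches and central differences improve the variance bounds but can lose this property.

Three cases remain open. We do not treat ratios $\gamma_k/\eta_k\ge2/(nL_0)$, which include the regime $b>a$. We do not treat Lipschitz constants that are only square integrable in $\omega$. We also do not treat general two-stage models whose tangent pairs fail to be definable. An effective bound on the block length in Theorem 1 would be of interest as well.

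## Appendix

For a definable Lipschitz function $\psi$, let $\mathcal D\psi(w)$ be the set of limits of gradients $\nabla\psi(r_jw_j)$, taken at points of differentiability with $r_j\to\infty$ and $w_j\to w$. The next lemma is a special case of a theorem of Schechtman [23]. We include a direct proof.

**Lemma 8 (Chain rule at infinity).** Let $e(t)$ be a definable curve. For all but finitely many $t$,

$$g^Te'(t)=(\psi_\infty\circ e)'(t)\qquad\text{for every }g\in\mathcal D\psi(e(t)).$$

*Proof.* We first record a fact. If $H(t,r)$ is definable and has a finite limit $H(t)$ as $r\to\infty$, then $\partial_tH(t,r)\to H'(t)$ for all but finitely many $t$.

Indeed, by cell decomposition, each $t$ outside a finite set has a neighborhood on which $H(\bullet)$ is $C^1$ and $H(\bullet,r)$ is $C^1$ for all large $r$. The limit of $\partial_tH(t,r)$ exists in $[-\infty,\infty]$ by monotonicity. Suppose it exceeds $H'(t)$ on an interval. Then there are definable functions $\delta(t)>0$ and $r_1(t)$ with

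$$\partial_tH(t,r)\ge H'(t)+\delta(t)\qquad\text{for }r\ge r_1(t).$$

Both functions are continuous on some compact subinterval. Integrating over it and letting $r\to\infty$ gives a contradiction. The opposite inequality is excluded in the same way.

Now suppose that the lemma fails. Then it fails on an interval, where we choose a definable violating selection $g(t)\in\mathcal D\psi(e(t))$. Consider

$$\inf_w\big\{\|w-e(t)\|+\|\nabla\psi(rw)-g(t)\|\big\},$$

where $rw$ ranges over points of differentiability. As $r\to\infty$, this quantity has lower limit zero. Being definable, it tends to zero. Choose definably a point $w(t,r)$ attaining the infimum to within $1/r$. Then $w(t,r)\to e(t)$ and $\psi(rw(t,r))/r\to\psi_\infty(e(t))$. By the fact above, for all but finitely many $t$,

$$(\psi_\infty\circ e)'(t)=\lim_{r\to\infty}\nabla\psi(rw(t,r))^T\partial_tw(t,r)=g(t)^Te'(t),$$

a contradiction. ∎

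**Proof of Lemma 4.** The pair $P'=(h',C')$ is definable by Lemma 1. The vector $e$ belongs to the definable set

$$\mathcal E=\{e\in\mathbb S\cap V^\perp:(d_C)_\infty(e)=0\}.$$

Call $(d,\alpha)\in\mathbb R^n\times\mathbb R$ *flat at* $e$ if $g^Td=\alpha$ for all $g\in\mathcal Dh(e)$ and $g^Td=0$ for all $g\in\mathcal Dd_C(e)$. In that case,

$$\nabla h(p_j+u)^Td\to\alpha,\qquad\nabla d_C(p_j+u)^Td\to0,$$

uniformly over those $u$ in a bounded set at which the gradients exist. So the distributional derivatives of $h'$ and $d_{C'}$ in the direction $d$ are the constants $\alpha$ and $0$. Hence

$$d\in V_{P'}\qquad\text{and}\qquad\ell_{P'}^Td=\alpha.\tag{14}$$

For each $d\in V$, $(d,\ell_P^Td)$ is flat at $e$. So is $(e,h_\infty(e))$, by Lemma 8 applied to the ray $t\mapsto te$, since $\mathcal D\psi(te)=\mathcal D\psi(e)$ for $t>0$. By (14), this gives the stated decomposition of $\ell_{P'}$.

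Let $\mathcal Z$ be the definable set of those $e\in\mathcal E$ at which no $(d,1)$ with $d\perp V$ and $d\perp e$ is flat. Put $\Theta_P=h_\infty(\mathcal Z)$. If $h_\infty(e)\notin\Theta_P$, then such a $d$ exists, and (14) gives $w_{P'}^Td=1$. Thus $w_{P'}\ne0$.

It remains to show that $\Theta_P$ is finite. Otherwise it contains an interval, on which we choose a definable curve $e(t)\in\mathcal Z$ with $h_\infty(e(t))=t$. Apply Lemma 8 to $h$ and to $d_C$. For all but finitely many $t$, $(e'(t),1)$ is flat at $e(t)$. Since $e'(t)\perp V$ and $e'(t)\perp e(t)$, this contradicts $e(t)\in\mathcal Z$. ∎
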